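# Conditioning of the Riemannian Hessian for completion of random tensor trains

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor completion in the tensor train (TT) format is often tested on targets with Gaussian cores. On this benchmark, the Riemannian Hessian at the target has been observed to become ill conditioned when samples are few and unevenly distributed. In this paper, we determine how each cause acts as the order $d$ grows. Non-uniform product sampling is mild. Although the sampling probabilities vary exponentially in $d$, the expected Hessian has condition number asymptotic to a constant times $d^2$, and exactly two eigenvalues account for this growth. Finite sampling is severe. With $m$ samples, from a large multiple of $d$ through all subexponential sizes, the logarithm of the condition number has order $\sqrt{d/\log m}\,\log d$. For $m\le\exp(d^{1/20})$ we find the exact leading constant, and also locate the intermediate eigenvalues. The condition number is polynomial in $d$ if and only if the number of samples is at least exponential.

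## 1 Introduction

The TT format [16] represents a tensor of order $d$ by a number of parameters linear in $d$. Tensors of fixed TT-rank form a smooth manifold [11], so completion can be posed as least squares on that manifold. Near the solution, the spectrum of the Riemannian Hessian governs both gradient methods and the inner iterations of trust-region methods.

Psenka and Boumal [18] derived this Hessian and measured its condition number at random targets. Their targets have Gaussian cores, and each coordinate of a sampled index is drawn from a distribution $p$. In three experiments with $d=9$, they report condition numbers near $10$, then $10^2$–$10^3$, then $10^5$–$10^7$. Across these experiments the sample shrinks and $p$ becomes more skewed. This suggests a question: *how does the condition number grow with the order, and which of the two changes drives that growth?*

Existing theory gives sufficient conditions for the condition number to be close to one. For uniform sampling, Budzinskiy and Zamarashkin [3, Thm. 3.5] require a sample size proportional to $d^2$ times the squared coherence of the interface matrices. Cai, Li and Xia [4] obtain a related estimate. Trunschke [19] relates such conditions to the Christoffel function of the tangent space. These results do not describe the spectrum for smaller samples, or the effect of a mismatch between the sampling distribution and the metric.

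In this paper, we answer the question for constant TT-rank. Theorem 1 isolates the effect of $p$ by letting the sample size be infinite. Theorem 2 gives exact logarithmic asymptotics for finite samples, and Theorem 3 gives matching bounds up to exponential sample sizes. To our knowledge, these laws are new.

Several ingredients are borrowed. Log-normal behavior of Gaussian matrix products is classical [7], and Lami, De Nardis and Turkeshi [13] study it for entries of random matrix product states. We need its upper tail with the cores held fixed. Projective contraction [2] was applied to random matrix product states by Movassagh and Schenker [15]. We also use blocking of cores as in [17], the small-ball approach to least singular values [12], and exchangeable pairs in the spirit of [6].

## 2 Tensor train format

Fix integers $n\ge2$ and $1\le r\le n$. The inequality $r\le n$ is the condition for $\mathbf r=(r,\dots,r)$ to be a TT-rank. For $\omega\in[n]^d$, let
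$$X(\omega)=U_1(\omega_1)\cdots U_d(\omega_d).$$
The matrices $U_k(i)$ are $r\times r$ at the *interior* sites $1<k<d$, and are $1\times r$ and $r\times1$ at the two ends. All their entries are independent standard Gaussians. We write
$$\ell_k(\omega)=U_1(\omega_1)\cdots U_k(\omega_k),\qquad \rho_k(\omega)=U_{k+1}(\omega_{k+1})\cdots U_d(\omega_d),$$
with $\ell_0=\rho_d=1$. A hat denotes normalization, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

Almost surely, $X$ has TT-rank $\mathbf r$ and no zero entry. It also has the following *spanning property*: the products over any two or three consecutive sites span all matrices of their shape. Indeed, this is a Zariski-open condition. It holds for the cores $e_ie_1^\top$ and $e_1e_i^\top$ ($i\le r$), with identity matrices between them if needed. At an end of the train, keep only the first row or column of the outer core.

Fix a probability vector $p$ on $[n]$ with positive entries, and let $\mu=p^{\otimes d}$. Positive constants $c,C$ depend only on $n,r,p$ and may change between lines. "With high probability" (whp) means with probability tending to one as $d\to\infty$.

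## 3 Smooth manifold structure

Let $X[k\leftarrow W]$ be the tensor obtained by replacing the $k$th core with $W$, and let $S_k$ be the space of these tensors. The tangent space to the manifold $\mathcal M_{\mathbf r}$ at $X$ is $T=S_1+\dots+S_d$. Its dimension is $D=(n-1)r^2d+O(1)$.

Let $u$ be the uniform distribution on $[n]$. For $q\in\{p,u\}$, define
$$\langle V,V'\rangle_q=\frac{\sum_\omega q^{\otimes d}(\omega)V(\omega)V'(\omega)}{\sum_\omega q^{\otimes d}(\omega)X(\omega)^2},$$
with norm $|\cdot|_q$. Thus $|X|_q=1$ and $|V|_u=\|V\|/\|X\|$. The weighted Gram matrices of the interfaces are given by $L_0^q=R_d^q=1$ and
$$L_k^q=\Phi_k^q(L^q_{k-1}):=\sum_iq_iU_k(i)^\top L_{k-1}^qU_k(i),\qquad R_{k-1}^q=\sum_iq_iU_k(i)R_k^qU_k(i)^\top .$$
They are almost surely positive definite. Up to the factor that makes $|X|_q=1$,
$$\langle X[k\leftarrow W],X[k\leftarrow W']\rangle_q\ \propto\ \sum_iq_i\operatorname{tr}\big(W(i)^\top L_{k-1}^qW'(i)R_k^q\big).\tag{1}$$

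The usual orthogonal splitting of the tangent space [11, 18], applied to the cores $\sqrt{q_i}\,U_k(i)$, gives the $q$-orthogonal sum
$$T=\mathbb RX\oplus T_1^q\oplus\dots\oplus T_d^q,\qquad T_k^q=\Big\{X[k\leftarrow W]:\sum_iq_iU_k(i)^\top L_{k-1}^qW(i)=0\Big\}.\tag{2}$$
Here we have split the line $\mathbb RX$ off the last component.

## 4 Riemannian Hessian

Draw $\omega^1,\dots,\omega^m$ independently from $\mu$, and independently of the cores. The completion cost on $\mathcal M_{\mathbf r}$ is
$$f(Y)=\frac1{2m}\sum_{i=1}^m\big(Y(\omega^i)-X(\omega^i)\big)^2 .$$
Its Euclidean gradient vanishes at $X$, so the Weingarten correction in the Hessian [18] vanishes too. The Hessian $H_m$ at $X$ and its expectation $H_\infty$ over the sample therefore satisfy
$$\langle V,H_mV\rangle=\frac1m\sum_iV(\omega^i)^2,\qquad \langle V,H_\infty V\rangle=\sum_\omega\mu(\omega)V(\omega)^2\qquad(V\in T).$$
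We write $\kappa$ for the condition number.

If $p$ is uniform, then $\kappa(H_\infty)=1$. In general $\kappa(H_\infty)\le(p_{\max}/p_{\min})^d$. This bound is attained at a rank-two tensor $e_i^{\otimes d}+e_j^{\otimes d}$ with $p_i=p_{\max}$ and $p_j=p_{\min}$, because both summands are tangent there. At a random target the growth is only quadratic.

**Theorem 1.** *Suppose $p$ is not uniform. Let $\nu_1\ge\dots\ge\nu_D$ be the eigenvalues of $H_\infty$ divided by $\langle X,H_\infty X\rangle/\|X\|^2$. There are constants $\gamma,\gamma'\in(0,\infty)$ such that, in probability,*
$$\frac{\nu_1}{d}\to\gamma,\qquad \frac1{d\,\nu_D}\to\gamma',\qquad \frac{\kappa(H_\infty)}{d^2}\to\gamma\gamma'.$$
*Moreover, whp $|\log\nu_j|\le C\sqrt{\log d}$ for all $2\le j\le D-1$.*

For finite samples, the relevant constant is the variance per site of $\log X(\omega)^2$ with the cores held fixed. To express it, let $G_1,G_2,\dots$ be standard Gaussian $r\times r$ matrices and let $x,x'$ be uniform unit row vectors, all independent. Set
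$$\theta=\sum_ip_i^2,\qquad a_t=\frac12\,\mathbb E\Big(\log\frac{\|xG_1\cdots G_t\|^2}{\|x'G_1\cdots G_t\|^2}\Big)^2,$$
$$v=(1-\theta)\,\psi'(r/2)+(1-\theta)^2\sum_{t\ge1}\theta^ta_t,\tag{3}$$
where $\psi'$ is the trigamma function, so that $\psi'(r/2)=\operatorname{Var}(\log\chi_r^2)$. For $r=1$, this gives $v=(1-\theta)\pi^2/2$.

**Theorem 2.** *There is a constant $C$ with the following property. Fix $\varepsilon>0$, and let $m$ and $j$ be any sequences with $Cd\le m\le\exp(d^{1/20})$ and $d^\varepsilon\le j\le D$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ of $H_m$ satisfy*
$$\log\frac{\lambda_1}{\lambda_j}=(1+o(1))\sqrt{2vd}\,\Big(\sqrt{\log m}-\sqrt{\log(m/j)}\Big),$$
*where $o(1)$ tends to zero in probability. The case $j=D$ gives $\log\kappa(H_m)$.*

For $j=D$, the right-hand side has order $\sqrt{d/\log m}\,\log d$. This order persists beyond the range of the Gaussian approximation used to prove Theorem 2.

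**Theorem 3.** *There are constants $c,C$ such that, for every sequence $m\ge Cd$, whp*
$$d^{\,c\sqrt{d/\log m}\,-\,C}\ \le\ \kappa(H_m)\ \le\ d^{\,C\sqrt{d/\log m}\,+\,C}.$$
*In particular, $\kappa(H_m)$ is whp bounded by a polynomial in $d$ if and only if $\liminf(\log m)/d>0$.*

Theorem 1 is proved in Appendix A. Appendix B reduces the spectrum of $H_m$ to the sizes of the entries of $X$. Theorems 2 and 3 are then proved in Appendices C and D.

## 5 Consequences for tensor completion

The theorems give the following picture.

| Sample size $m$ | Condition number |
|---|---|
| A large constant times $D$ | $\exp\big((1+o(1))\sqrt{2vd\log d}\big)$ |
| $d^a$, $a>1$ | $\exp\big((\sqrt a-\sqrt{a-1}+o(1))\sqrt{2vd\log d}\big)$ |
| $\exp(d^a)$, $0<a<1$ | $\exp\big(\Theta(d^{(1-a)/2}\log d)\big)$ |
| $e^{ad}$, $a>0$ | $d^{O(1)}$ |
| $\infty$, with $p\ne u$ | $(\gamma\gamma'+o(1))\,d^2$ |

The two sources of ill conditioning produce different spectra. Non-uniform sampling creates two outliers, which conjugate gradients handle cheaply. In exact arithmetic, a system with matrix $H_\infty$ is solved to relative accuracy $\eta$ in $d^{o(1)}\log(2/\eta)$ iterations. To see this, multiply the Chebyshev residual polynomial for the bulk by $(1-x/\nu_1)(1-x/\nu_D)$. Finite sampling, by contrast, spreads out the intermediate eigenvalues as well.

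Strong skew can even lower the leading term. The numbers $a_t$ are bounded in terms of $r$ alone (Appendix C), so $v$ is comparable to $1-\theta$ uniformly in $p$. At a fixed large oversampling ratio, a sufficiently skewed $p$ therefore gives a better conditioned Hessian than uniform sampling once $d$ is large enough.

These statements are asymptotic, with lower-order terms that depend on $p$. They are not numerical predictions for $d=9$. They also assume constant TT-rank, whereas the ranks in [18] vary along the train.

## Appendix A. Proofs for the expected Hessian

The numbers $\nu_j$ are the eigenvalues of $\langle\cdot,\cdot\rangle_p$ relative to $\langle\cdot,\cdot\rangle_u$ on $T$. We compare these forms first at one site and then modulo $\mathbb RX$. For positive definite $A,B$, Hilbert's projective distance $\delta(A,B)$ is the logarithm of the ratio of the extreme eigenvalues of $A^{-1}B$.

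### A.1 Comparison at one site

**Lemma 4.** *There are random variables $\Lambda_k\ge1$ with $\mathbb P(\log\Lambda_k>t)\le Ce^{-ct^2}$ for $t\ge 0$, such that*
$$\Lambda_k^{-1}|V|_u^2\le|V|_p^2\le\Lambda_k|V|_u^2\qquad(V\in S_k).$$

*Proof.* Let $e$ be a leading unit eigenvector of $L_{k-1}^q$. Then
$$q_{\min}\sum_iU_k(i)^\top ee^\top U_k(i)\ \preceq\ \frac{L_k^q}{\lambda_{\max}(L_{k-1}^q)}\ \preceq\ \sum_i\|U_k(i)\|^2I .$$
Given the earlier cores, the sum on the left is a Wishart matrix with $n\ge r$ degrees of freedom. Its least eigenvalue is below $\epsilon$ with probability at most $C\epsilon^c$. Hence
$$\mathbb P\big(\log\kappa(L_k^q)>t\mid U_1,\dots,U_{k-1}\big)\le Ce^{-ct}.\tag{4}$$
The same conditional bound holds for $b_k=\delta(L_k^p,L_k^u)$, since $b_k\le\log\kappa(L_k^p)+\log\kappa(L_k^u)$.

Put $\tau=\log(p_{\max}/p_{\min})$. The recursion for $L_k^q$ gives $b_0=0$ and $b_k\le b_{k-1}+\tau$. Thus $b_k>t$ forces $k>t/\tau$, and forces $b_j>t/2$ whenever $0\le k-j\le t/(2\tau)$. Successive conditioning gives, for large $t$,
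$$\mathbb P(b_k>t)\le(Ce^{-ct})^{t/(2\tau)}\le Ce^{-c't^2}.$$
Symmetrically, (4) holds for $R_k^q$ given the later cores, and the last bound holds for $b_k'=\delta(R_k^p,R_k^u)$. By (1), we may take $\Lambda_k=\exp(b_{k-1}+b_k'+\tau)$. ∎

### A.2 Decay of correlations

Extend $\Phi_k^q$ to complex Hermitian matrices. The *diameter* of a composition of these maps is the $\delta$-diameter of the image of the nonzero positive semidefinite matrices. Write
$$\operatorname{var}_q(V)=|V|_q^2-\langle V,X\rangle_q^2$$
for the squared $q$-distance from $V$ to $\mathbb RX$.

**Lemma 5.** *The composition over $t$ consecutive interior sites has diameter at most $Ce^{-ct}$, except with probability $Ce^{-ct}$. Moreover, whp, for $q\in\{p,u\}$ and all $V_k\in S_k$,*
$$\operatorname{var}_q\Big(\sum_kV_k\Big)\le C\log^2d\,\sum_k|V_k|_q^2 .$$

*Proof.* By the spanning property, a composition of two consecutive maps sends every nonzero positive semidefinite matrix to a positive definite one. Its diameter is finite by compactness. It is therefore at most some constant $\delta_0$ with probability at least $1/2$.

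Birkhoff's theorem [2] states that positive maps do not increase $\delta$, and that a map of diameter at most $\delta_0$ contracts it by the factor $\tanh(\delta_0/4)$. Chernoff's bound for disjoint pairs of sites gives the first claim. In particular, whp every stretch of at least $\log^2d$ interior sites has diameter at most $\epsilon=d^{-2}$.

Take $k-j>\log^2d+1$, and let $\Psi$ be the composition over the sites strictly between $j$ and $k$. For complex cores $W,W'$, the quantity $|X[j\leftarrow W,k\leftarrow W']|_q^2$ is a fixed multiple of $\operatorname{tr}(\Psi(A_W)B_{W'})$, where $A_W$ and $B_{W'}$ are positive semidefinite. For $W\neq0$, the diameter bound gives a scalar $a>0$ with
$$a\Psi(A_{U_j})\preceq\Psi(A_W)\preceq ae^\epsilon\Psi(A_{U_j}).$$
Testing against $B_{W'}$ and $B_{U_k}$ yields
$$\Big|\,|X[j\leftarrow W,k\leftarrow W']|_q^2-|X[j\leftarrow W]|_q^2\,|X[k\leftarrow W']|_q^2\Big|\le2\epsilon\,|X[j\leftarrow W]|_q^2\,|X[k\leftarrow W']|_q^2 .$$
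The difference on the left is a Hermitian form in each of $W$ and $W'$. Polarize it at the pairs $(W,U_j)$ and $(U_k,W')$ to obtain
$$\big|\langle V_j,V_k\rangle_q-\langle V_j,X\rangle_q\langle X,V_k\rangle_q\big|\le8\epsilon\,|V_j|_q|V_k|_q .$$
Now expand $\operatorname{var}_q(\sum V_k)$, using this bound for distant pairs and Cauchy–Schwarz for the others. ∎

### A.3 Proof of Theorem 1

**The bulk.** Decompose $V=aX+\sum V_k$ by (2) with $q=u$. Lemmas 4 and 5 give, whp and for all $V\in T$,
$$\operatorname{var}_p(V)\le C\log^2d\,\max_k\Lambda_k\sum_k|V_k|_u^2\le B\operatorname{var}_u(V),\qquad B=e^{C\sqrt{\log d}}.$$
Using (2) with $q=p$ gives $\operatorname{var}_u\le B\operatorname{var}_p$ in the same way.

On the hyperplane $\langle V,X\rangle_p=0$ we get $|V|_p^2\le B|V|_u^2$. On the hyperplane $\langle V,X\rangle_u=0$ we get $|V|_p^2\ge B^{-1}|V|_u^2$. By Courant–Fischer, $\nu_2\le B$ and $\nu_{D-1}\ge B^{-1}$.

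**The outliers.** Since $|V|_p^2=\langle V,X\rangle_p^2+\operatorname{var}_p(V)$, orthogonality in (2) gives
$$\nu_1=1+\sum_kg_k+O(B),\qquad g_k=\max\big\{\langle V,X\rangle_p^2:V\in T_k^u,\ |V|_u\le1\big\}\le\Lambda_k .$$
By (1) and (2), at an interior site $g_k$ is a continuous function of the invertible matrices $U_k(i)$ and of the rays through $L_{k-1}^p,L_{k-1}^u,R_k^p,R_k^u$.

Extend the interior cores to an i.i.d. sequence indexed by $\mathbb Z$. The images of the positive semidefinite cone under $\Phi_k^q\circ\dots\circ\Phi_{k-t}^q$ are nested. By Lemma 5, they shrink almost surely to a positive definite ray as $t\to\infty$. The same holds from the right.

Define $\bar g_k$ using these limiting rays. This sequence is stationary and ergodic, and $g_k-\bar g_k\to0$ in probability as $\min(k,d-k)\to\infty$. Lemma 4 and Fatou's lemma bound the second moments uniformly, so the convergence also holds in $L^1$. The ergodic theorem now gives $\nu_1/d\to\gamma:=\mathbb E\bar g_0<\infty$ in probability.

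It remains to show $\gamma>0$. If $\bar g_0=0$, the linear functional $\langle\cdot,X\rangle_p$ given by (1) vanishes on the kernel in (2). Hence some matrix $A$ satisfies
$$p_i\,L^p\,U_0(i)\,R^p=L^u\,U_0(i)\,A\qquad\text{for all }i,$$
where $L^p,L^u,R^p$ represent the limiting rays. Take determinants and cancel $\det U_0(i)$, which is almost surely nonzero. Then $p_i^r$ does not depend on $i$, a contradiction. So $\bar g_0>0$ almost surely.

Exchanging $p$ and $u$ proves the statement for $1/\nu_D$. ∎

## Appendix B. Proofs for the reduction to entries

### B.1 Preliminary definitions

From now on, we multiply the eigenvalues $\lambda_j$ by $\|X\|^2$, so that they are taken relative to $|\cdot|_u$. Set
$$Z(\omega)=\log X(\omega)^2,\qquad F(t)=\mu(Z>t).$$

For large $d$, partition the sites into an odd number $N$ of consecutive blocks of length two or three. Let $M_j(\alpha)$ be the product over block $j$ at the local multi-index $\alpha$. We regard $M_1,\dots,M_N$ as the cores of a shorter train, and write $X[[j\leftarrow W]]$ for replacement of a block. Let $x_j(\omega)=M_1\cdots M_j$ and $y_j(\omega)=M_{j+1}\cdots M_N$, evaluated at $\omega$, with empty products equal to one. Define
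$$h(\omega)=\max_j\|x_{j-1}(\omega)\|^2\|y_j(\omega)\|^2,\qquad \phi(\omega)=\frac{X(\omega)^4}{h(\omega)} .$$

**Lemma 6.** *Let $s$ be a fixed semialgebraic function of a standard Gaussian vector, with $s>0$ almost surely. Then $\mathbb P(s\le\epsilon)\le C\epsilon^c$, with constants depending on $s$.*

*Proof.* The function satisfies a nontrivial identity $\sum_iP_is^i=0$ with polynomial coefficients. After dividing by a power of $s$, we may assume $P_0\not\equiv0$. If $0<s\le\epsilon\le1$, then $|P_0|\le\epsilon\sum_{i\ge1}|P_i|$. So either $|P_0|\le\sqrt\epsilon$ or $\sum_{i\ge1}|P_i|\ge\epsilon^{-1/2}$. Both events have probability at most $C\epsilon^c$, by the Carbery–Wright inequality [5] and Markov's inequality respectively. ∎

### B.2 Detecting a tangent vector in a window

A *window* is a set of at most 15 consecutive sites.

**Lemma 7.** *There is $K=d^C$ such that the following hold whp.*

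1. *$V(\omega)^2\le Kh(\omega)|V|_u^2$ for all $V\in T$ and all $\omega$.*
2. *$\mu(h>Ke^t)\le CdF(t)$ for all $t$.*
3. *Every $V\in T$ has a window with the following property. For every $\omega$, some $\omega'$ agreeing with $\omega$ outside that window satisfies $V(\omega')^2\ge K^{-1}\phi(\omega)|V|_u^2$.*

*Proof.* Within this proof, $K$ is a power of $d$ that may increase between lines. The spanning property, Lemma 6 and a union bound give, whp, for all $j$ and all matrices $A$ of the appropriate shape,
$$K^{-1}\|A\|^2\le\sum_\alpha\langle A,M_j(\alpha)\rangle^2\le K\|A\|^2 .\tag{5}$$
Apply this to matrices $A$ of rank one. For every $L\succeq0$, it shows that $\sum_\alpha M_j(\alpha)^\top LM_j(\alpha)$ lies between $K^{-1}(\operatorname{tr}L)I$ and $K(\operatorname{tr}L)I$, and likewise from the right. All Gram matrices at block boundaries therefore have polynomial condition numbers. By the block version of (1),
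$$K^{-1}\|W\|\le\big|X[[j\leftarrow W]]\big|_u\le K\|W\| .\tag{6}$$

*Part 1.* Write $V=\sum_jX[[j\leftarrow W_j]]$ with orthogonal summands. By (6), $\|W_j\|\le K|V|_u$. The claim follows from $|V(\omega)|\le\sqrt{h(\omega)}\sum_j\|W_j\|$.

*Part 2.* Let $j$ attain the maximum in $h(\omega)$. By (5), changing $\omega$ inside block $j$ produces an $\omega'$ with $X(\omega')^2\ge h(\omega)/K$. Allowing arbitrary changes in one given block increases the measure of a set by a factor at most $p_{\min}^{-3}$. Sum over the blocks.

*Part 3.* We first choose a representation
$$V=aX+\sum_jX[[j\leftarrow W_j]]$$
that satisfies the following local gauge conditions:

- for odd $j$, $W_j$ is orthogonal to every core of the form $AM_j+M_jB$;
- for even $j$, $W_j$ is orthogonal to $M_j$.

To obtain it, subtract from each odd $W_j$ its projection $AM_j+M_jB$. Compensate by adding $M_{j-1}A$ to $W_{j-1}$ and $BM_{j+1}$ to $W_{j+1}$. At an end of the train, the outer matrix is a scalar and is absorbed in $a$. Finally, absorb in $a$ the component of each even $W_j$ along $M_j$.

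For even $j$, let $\Pi=M_{j-1}M_jM_{j+1}$, and let $\dot\Pi$ be its variation along $(W_{j-1},W_j,W_{j+1})$. We claim that whp, for all even $j$, all gauged triples and all $A,B$,
$$\|\dot\Pi+A\Pi+\Pi B\|\ge K^{-1}\max_{|i-j|\le1}\|W_i\| .\tag{7}$$

Suppose first that the left side is zero. If $P$ has full column rank, $Q$ has full row rank and $\dot PQ+P\dot Q=0$, then $\dot P=PE$ and $\dot Q=-EQ$ for some $E$. Applying this at the two inner bonds gives matrices $E,E'$ with
$$W_{j-1}+AM_{j-1}=M_{j-1}E,\qquad W_{j+1}+M_{j+1}B=E'M_{j+1},\qquad W_j=-EM_j-M_jE'.$$
The odd gauge conditions force $W_{j\pm1}=0$. By the spanning property, $AM=ME$ then holds for every matrix $M$ of the relevant shape, so $E$ is scalar. Likewise $E'$ is scalar, and the even gauge condition forces $W_j=0$.

The best constant in (7) is therefore almost surely positive. It is a semialgebraic function of at most nine cores, and only finitely many block shapes occur. Lemma 6 and a union bound prove (7).

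Now let $\eta=\max_i\|W_i\|$. By (6), $|V|_u\le|a|+K\eta$. Choose an even $j$ whose triple attains $\eta$. As the window, take those of the blocks $j-2,\dots,j+2$ that exist.

Fix $\omega$ outside the window. Let $P$ have rows $x_{j-3}(\omega)M_{j-2}(\alpha)$, and let $Q$ have columns $M_{j+2}(\alpha)y_{j+2}(\omega)$. Use the scalar $1$ if the block is absent. For each index $\beta$ of the central triple, the entries of $V$ in the window form a matrix
$$V_\beta=P\dot\Pi(\beta)Q+P'\Pi(\beta)Q+P\Pi(\beta)Q',$$
where $P',Q'$ do not depend on $\beta$. By (5), $P$ has full column rank and $Q$ has full row rank, with least singular values at least $\|x_{j-3}\|/K$ and $\|y_{j+2}\|/K$. Multiply by their pseudoinverses and apply (7). This gives an $\omega'$, equal to $\omega$ outside the window, with
$$|V(\omega')|\ge K^{-1}\eta\,\|x_{j-3}\|\|y_{j+2}\|\ge K^{-2}\eta\,|X(\omega)| .\tag{8}$$

There are two cases. Both use $|X(\omega)|\le K\sqrt{h(\omega)}$.

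- If $|aX(\omega)|\le2N\eta\sqrt{h(\omega)}$, then $|V|_u\le K\eta\sqrt{h(\omega)}/|X(\omega)|$. The claim follows from (8).
- Otherwise, $|V(\omega)|\ge|aX(\omega)|/2$ and $\eta\le K|a|$. Then $|V|_u\le K|a|$, and the claim holds with $\omega'=\omega$. ∎

### B.3 Bounds on the eigenvalues

Fix $K$ as in Lemma 7. Let $h_{(1)}\ge\dots\ge h_{(m)}$ be the sampled values of $h$.

**Lemma 8.** *Condition on cores satisfying Lemma 7, and let $j\le D$. Then*
$$\lambda_j\le\frac Km\sum_{i\ge j}h_{(i)} .\tag{9}$$
*Let $s>0$ be independent of the sample, and put $\pi=\mu(\phi>s)$. If*
$$m\pi\ge\log d\quad\text{and}\quad m\pi\ge Cj\log\min(2/\pi,d),$$
*then whp $\lambda_j\ge cs\pi/K$.*

*Proof.* For (9), restrict to the tangent vectors that vanish at the $j-1$ samples with largest $h$. Apply Lemma 7(1) and Courant–Fischer.

For the lower bound, we use this consequence of the relative deviation inequality [1]. Suppose a class of sets has VC dimension $O(j)$, each set has probability at least $\epsilon$, and $m'\epsilon\ge Cj\log(2/\epsilon)$. Then every set contains at least $m'\epsilon/2$ of $m'$ independent samples, except with probability $4e^{-cm'\epsilon}$.

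Let $\mathcal N$ consist of the indices that agree, outside some window, with a point of $\{\phi>s\}$. Then $\pi\le\mu(\mathcal N)\le\min(1,Cd\pi)$. Fix a $j$-dimensional subspace of $T$. For $V$ in it with $|V|_u=1$, put
$$A_V=\{\omega\in\mathcal N:V(\omega)^2\ge s/K\}.$$
These sets are cut out by pairs of half-spaces in $\mathbb R^j$, so they have VC dimension $O(j)$. Lemma 7(3) gives $\mu(A_V)\ge p_{\min}^{15}\pi$.

Whp, $\mathcal N$ contains $m'\ge m\mu(\mathcal N)/2$ samples. Apply the deviation inequality to $\mu(\cdot\mid\mathcal N)$, with
$$\epsilon=p_{\min}^{15}\pi/\mu(\mathcal N)\ge c/\min(2/\pi,d).$$
Every $A_V$ then contains at least $cm\pi$ samples. Courant–Fischer finishes the proof. ∎

## Appendix C. Proofs for the exact asymptotics

We repeatedly use the following *averaging principle*. Suppose that, for each fixed $\omega$, a property fails with probability $O(m^{-6})$ over the cores. By Markov's inequality, whp it then fails only on a set of $\mu$-measure at most $m^{-5}$.

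### C.1 The upper tail with the cores fixed

Let $\bar\Phi$ be the standard normal tail function.

**Lemma 9.** *Let $d\le m\le\exp(d^{1/20})$ and $\mathcal E=Cd^{1/3}\log m$. There is a function $\Xi(\omega)$, with $\mu$-mean $\bar\Xi$ and $\mu$-variance $\sigma^2$, such that $\sigma^2/d\to v$ in probability and whp:*

1. *$|\log h-\Xi|\le\mathcal E$ and $|\log\phi-\Xi|\le\mathcal E$ outside a set of measure $m^{-5}$;*
2. *$\mu(\Xi>\bar\Xi+\sigma x)=(1+o(1))\bar\Phi(x)$, uniformly for $0\le x\le2\sqrt{\log m}$.*

*Proof.* Divide the interior sites into $J=\lfloor d^{1/3}\rfloor$ segments of length $L$ or $L+1$, where $L\sim d^{2/3}$. Let $\Pi_i(\omega)$ be the product over segment $i$, and put $\xi_i=\log\|e_1^\top\Pi_i\|^2$. With the cores fixed, the $\xi_i$ are independent under $\mu$.

With $\omega$ fixed instead, rotation invariance makes $\xi_i$ a sum of independent $\log\chi_r^2$ variables. By Bernstein's inequality, it lies within $b=C\sqrt{L\log m}$ of its expectation, except with probability $m^{-7}$. Let $\tilde\xi_i$ be $\xi_i$ clipped to this deterministic interval, and set $\Xi=\sum_i\tilde\xi_i$.

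*Approximation.* Fix $\omega$. For a unit row vector $x$ independent of $\Pi_i$, and a leading left singular vector $e$ of $\Pi_i$, we have
$$|xe|\le\|x\Pi_i\|/\|\Pi_i\|_{\rm op}\le1 .\tag{10}$$
By rotation invariance, $\mathbb P(|xe|\le\epsilon)\le C\epsilon$. Apply this to $x=e_1^\top$ and to the vector $\hat\ell$ entering the segment. The two end sites contribute logarithms of chi-squared variables. Summing gives $|Z-\Xi|\le CJ\log m$, except with probability $O(m^{-6})$.

Next, $X(\omega)^2/h(\omega)=\min_j(\hat x_{j-1}M_j\hat y_j)^2$. Each term is a product of at most three independent chi-squared variables. So $|\log h-Z|\le C\log m$, with the same exceptional probability. Since $\log\phi=2Z-\log h$, the averaging principle proves part 1.

*Variance.* Let $\omega,\omega'$ be independent with law $\mu$. Then
$$\mathbb E\operatorname{Var}_\mu(\xi_i)=\tfrac12\mathbb E\big(\xi_i(\omega)-\xi_i(\omega')\big)^2 .$$
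Fix the two indices and reveal the cores from left to right. Given the past, both increments of the logarithmic squared norms have law $\log\chi_r^2$. Their differences are therefore martingale differences.

A site where the indices disagree contributes $\psi'(r/2)$ to the right-hand side, and leaves the two directions independent and uniform. The $t$th consecutive agreement after a disagreement thus contributes $a_t-a_{t-1}$, where $a_0=0$. At any position after the first $t$ sites, this pattern has probability $(1-\theta)\theta^t$. An initial run of agreements contributes nothing.

By (10), the $a_t$ are bounded in terms of $r$. The contribution per site therefore tends to
$$(1-\theta)\Big(\psi'(r/2)+\sum_{t\ge1}\theta^t(a_t-a_{t-1})\Big)=v .$$

The centered fourth moment of $\xi_i$ is $O(L^2)$, so clipping changes $\xi_i$ by $o(\sqrt L)$ in $L^2$. Hence $\mathbb E\sigma^2=(v+o(1))d$. Moreover, $\sigma^2$ is a sum of $J$ independent functions of the cores, each at most $b^2$. Its variance is at most $Jb^4=o(d^2)$, which proves $\sigma^2/d\to v$.

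*Tail.* The Cramér–Feller theorem [10] concerns independent centered variables with total variance $\sigma^2$, each bounded by $\epsilon\sigma$. It states that their sum exceeds $\sigma x$ with probability $(1+o(1))\bar\Phi(x)$, uniformly in $x\ge0$ as $\epsilon(1+x)^3\to0$. Here $\epsilon=2b/\sigma$, and
$$\epsilon(1+x)^3=O(d^{-1/6}\log^2m)=o(1).$$
This proves part 2. ∎

### C.2 Proof of Theorem 2

For $i\in\{1,j\}$, set
$$\pi_i^-=\frac{i}{m\log d},\qquad \pi_i^+=\min\Big(\frac12,\frac{i\log^2d}m\Big),\qquad z_i^\pm=\bar\Phi^{-1}(\pi_i^\pm).$$
All these quantiles lie in $[0,2\sqrt{\log m}]$.

By Lemma 9, the expected number of samples with $\log h>\bar\Xi+\sigma z_i^-+\mathcal E$ is $O(i/\log d)$. Whp there are fewer than $i$ of them, and (9) bounds $\lambda_i$ from above.

Also, $\mu(\log\phi>\bar\Xi+\sigma z_i^+-\mathcal E)\ge\pi_i^+/2$. The conditions of Lemma 8 hold; when $\pi_i^+=1/2$, this uses $m\ge Cd$. Together, these facts give
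$$\bar\Xi+\sigma z_i^+-O(\mathcal E)\le\log\lambda_i\le\bar\Xi+\sigma z_i^-+O(\mathcal E).\tag{11}$$

For $\pi\le1/2$, Mills' ratio gives $\bar\Phi^{-1}(\pi)^2=2\log(1/\pi)-\log\log(1/\pi)+O(1)$. For any choice of signs, $\log(\pi_j/\pi_1)=\log j+O(\log\log d)$. In particular, $\log(1/\pi_1)/\log(1/\pi_j)$ lies between $1$ and $O(\log d)$. Consequently,
$$z_1^2-z_j^2=2\log j+O(\log\log d),$$
$$z_1+z_j=(1+o(1))\Big(\sqrt{2\log m}+\sqrt{2\log(m/j)}\Big).$$
Divide, and use $j\ge d^\varepsilon$, to get
$$z_1-z_j=(1+o(1))\Big(\sqrt{2\log m}-\sqrt{2\log(m/j)}\Big).$$
Finally, $\mathcal E=o(\sqrt{d/\log m})$ in the stated range, so the errors in (11) are negligible. ∎

## Appendix D. Proofs for all sample sizes

Theorem 2 implies Theorem 3 when $\log m\le d^{1/20}$. Suppose next that $m\ge d^2p_{\min}^{-d}$. Chernoff's bound and a union bound show that whp every empirical frequency is $(1+o(1))\mu(\omega)$, uniformly in $\omega$. Then $\kappa(H_m)=(1+o(1))\kappa(H_\infty)=O(d^2)$, and the lower bound is trivial.

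We may therefore assume
$$d^{1/20}\le\log m\le Cd,\qquad\text{and we put}\quad\Delta=\sqrt{d/\log m}\ge c .$$
The proof shows that, at probabilities near $1/m$, the relevant tails halve over a distance of order $\Delta$.

Let $\omega^{k,i}$ be $\omega$ with its $k$th coordinate replaced by $i$. Put
$$z_{k,i}=\hat\ell_{k-1}U_k(i)\hat\rho_k,\qquad z_k=z_{k,\omega_k}.$$
Then $Z(\omega)-Z(\omega^{k,i})=\log(z_k^2/z_{k,i}^2)$. For fixed $\omega$, the $z_{k,i}$ with $i\ne\omega_k$ are independent standard Gaussians, independent of all the matrices $G_k=U_k(\omega_k)$. Each $z_k$ is also standard Gaussian, but the $z_k$ are in general dependent.

### D.1 The upper bound

**Lemma 10.** *There is a constant $A$ such that whp $F(t+A\Delta)\le F(t)/2$ for every $t$ with $m^{-3}\le F(t)\le m^{-1/2}$.*

*Proof.* Let $w=A\Delta$ with $A\ge1$. The constants in this proof do not depend on $A$. Define
$$Q(\omega)=\sum_{k,i}\min\big((Z(\omega)-Z(\omega^{k,i}))_+,w\big)^2 .$$
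For fixed $\omega$, the variables $\zeta_k=\sum_{i\ne\omega_k}\big(\log(\|G_k\|^2/z_{k,i}^2)\big)_+$ are independent and have uniformly exponential tails. Moreover, $Q\le\sum_k\min(\zeta_k^2,w\zeta_k)$. From $e^y\le1+ye^y$ we get, for small $c$,
$$\mathbb E\exp\big(c\min(\zeta_k^2,w\zeta_k)/w\big)\le1+\frac cw\,\mathbb E\big[\zeta_k^2e^{c\zeta_k}\big]\le1+\frac Cw .$$
Hence $Q\le C(d+w\log m)\le CAd$, except with probability $m^{-6}$. By averaging, whp this holds outside a set of measure $m^{-5}$.

The logarithmic Sobolev inequality on $[n]$, tensorized [9], states that every function $g$ satisfies
$$\operatorname{Ent}_\mu(g^2)\le C\sum_{k,i}\mathbb E_\mu\big(g(\omega)-g(\omega^{k,i})\big)_+^2 .$$
Take $g=\min(1,(Z-t)_+/w)$. Jensen's inequality gives $\operatorname{Ent}_\mu(g^2)\ge\mathbb E_\mu[g^2]\log(1/F(t))$. Only indices with $Z>t$ contribute to the right-hand side. Thus
$$\tfrac12F(t+w)\log m\le\frac{CAd}{w^2}F(t)+Cdm^{-5}=\frac CA\,F(t)\log m+Cdm^{-5}.$$
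Choosing $A$ large proves the lemma. ∎

**Proof of the upper bound in Theorem 3.** Let $t_0=\inf\{t:F(t)<d^2/m\}$. Since $F$ is a right-continuous step function, $F(t_0)<d^2/m$. Applying Lemma 10 $O(\log d)$ times gives
$$F(t_0+\Theta)\le\frac1{d^2m},\qquad \Theta=C\Delta\log d .\tag{12}$$
Set $I=\sup_{t<t_0}e^tF(t)$, so that $I\ge e^{t_0}d^2/m$. We compare both extreme eigenvalues with $I$.

By Lemma 7(2) and (12), whp no sample has $h>Ke^{t_0+\Theta}$. Also,
$$\mathbb E_\mu\min(h/K,e^{t_0+\Theta})\le Cd\int_{-\infty}^{t_0+\Theta}e^tF(t)\,dt .$$
The range $t\le\log I$ contributes at most $I$ to the integral. The remaining range has length at most $\log m+\Theta$, and the integrand there is at most $Ie^\Theta$. Markov's inequality and (9) give $\lambda_1\le d^CIe^\Theta$ whp.

Choose $t_1<t_0$ with $e^{t_1}F(t_1)\ge I/2$, and let $t_2=t_1+2\log d+\Theta$. Then
$$F(t_2)\le2d^{-2}F(t_1).$$
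This follows from the definition of $I$ if $t_1+2\log d<t_0$, and from (12) otherwise.

By Lemma 7(2), the set $\{Z>t_1,\ h\le Ke^{t_2}\}$ therefore has measure at least $F(t_1)/2\ge d^2/(2m)$. On this set, $\phi>e^{t_1-\Theta}/(Kd^2)$. Lemma 8 gives $\lambda_D\ge d^{-C}Ie^{-\Theta}$ whp. Hence $\kappa(H_m)\le d^Ce^{2\Theta}$. ∎

### D.2 The lower bound

Assume $\log m\le c_0d$ for a sufficiently small constant $c_0$. Otherwise the lower bound in Theorem 3 is trivial after enlarging $C$.

Let $d_0=\lfloor d/2\rfloor$ and $\alpha=(\omega_1,\dots,\omega_{d_0})$.

**Lemma 11.** *Let $a(\alpha)$ be nonzero row vectors determined by the first $d_0$ cores. Put $Z_a(\omega)=\log\big((a(\alpha)\rho_{d_0}(\omega))^2\big)$ and $F_a(t)=\mu(Z_a>t)$. Then whp, for all $t$,*
$$F_a(t)-F_a(t+1)\le\frac C\Delta F_a(t)+m^{-4}.$$

*Proof.* Redefine $\ell_k=a(\alpha)G_{d_0+1}\cdots G_k$, and redefine $z_{k,i}$ accordingly. With sums over $d_0<k<d$ and $i\in[n]$, set
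$$B_1(\omega)=\sum_{k,i}p_i\operatorname{sign}(|z_k|-|z_{k,i}|),\qquad B_2(\omega)=\sum_{k,i}p_i\mathbf 1\{z_{k,i}^2\le z_k^2/e\}.$$
Fix $\omega$ and the first $d_0$ cores. For $i\ne\omega_k$, the pair $z_k,z_{k,i}$ consists of independent standard Gaussians. Hence $\mathbb EB_1=0$ and $\mathbb EB_2\ge cd$. We claim that
$$\mathbb P(|B_l-\mathbb EB_l|>x)\le Ce^{-cx^2/d},\qquad l=1,2.\tag{13}$$

For $r=1$ the sites are independent, and (13) is Hoeffding's inequality. For $r\ge2$, choose orthogonal matrices $O_k$, as functions of $\hat\ell_k$, with $\hat\ell_kO_k=e_1^\top$. The matrices $O_{k-1}^\top G_kO_k$ are independent. Each has first row $s_ke_1^\top$ with $s_k\sim\chi_r$, and its other rows are independent standard Gaussians. The vector $O_{d-1}^\top G_d$ is standard Gaussian and independent of them.

It follows that $Y_k=(\hat\ell_k\hat\rho_k)^{-2}$ satisfies
$$Y_{k-1}=1+(s_k'/s_k)^2\,Y_k,\qquad z_k^2=s_k^2/Y_k .$$
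Here $s_k'\sim\chi_{r-1}$, and all the $s_k$, $s_k'$ and $Y_{d-1}$ are independent. Read backwards, $(Y_k)$ is a Markov chain on $(1,\infty)$. It is stationary, because $\hat\rho_k$ is uniform and independent of $\hat\ell_k$ for every $k$.

Its transition density is positive and continuous on $[1,\infty)\times(1,\infty)$. So the chain is irreducible and aperiodic, and bounded sets are small. The formula for chi moments gives $\mathbb E(s_k'/s_k)=1$, whence $\vartheta:=\mathbb E(s_k'/s_k)^{1/2}<1$. Therefore
$$\mathbb E\big[Y_{k-1}^{1/4}\mid Y_k\big]\le1+\vartheta Y_k^{1/4},$$
and the chain is geometrically ergodic [14, Thm. 15.0.1].

Conditionally on the chain, the contributions of the sites to $B_l$ are independent and bounded, so Hoeffding's inequality applies. The conditional mean is a sum of bounded functions of the pairs $(Y_k,Y_{k-1})$. For a stationary geometrically ergodic chain, a function with bounded differences $c_k$ deviates from its mean by more than $x$ with probability at most $2\exp(-cx^2/\sum c_k^2)$ [8, Thm. 2]. This proves (13).

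By averaging, whp $|B_1|\le C\sqrt{d\log m}$ and $B_2\ge cd$ outside a set of measure $m^{-5}$. The second bound uses that $c_0$ is small.

Now fix the cores. If $\omega\sim\mu$ and $i\sim p$ are independent, the pair $(\omega,\omega^{k,i})$ is exchangeable. Pairs with both values of $Z_a$ above $t$ therefore cancel in $\mathbb E_\mu[B_1;Z_a>t]$, leaving
$$\mathbb E_\mu[B_1;Z_a>t]=\sum_k\mathbb P\big(Z_a(\omega)>t\ge Z_a(\omega^{k,i})\big)\ge\mathbb E_\mu[B_2;\ t<Z_a\le t+1].$$
Since $|B_1|\le d$ everywhere, we conclude that
$$cd\,\big(F_a(t)-F_a(t+1)\big)\le C\sqrt{d\log m}\,F_a(t)+Cdm^{-5}.\qquad∎$$

**Proof of the lower bound in Theorem 3.** Restrict the Hessian form to $S_1+\dots+S_{d_0}$. Its elements are $V(\omega)=W(\alpha)\rho_{d_0}(\omega)$, where $W$ ranges over a space $\mathcal W$ of $n^{d_0}\times r$ matrices determined by the first $d_0$ cores. By (2), $\dim\mathcal W\ge d_0-1\ge d/3$.

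The norm $\|V\|^2$ is a fixed multiple of $\operatorname{tr}(WR_{d_0}^uW^\top)$. By the right-hand version of (4), whp $\kappa(R_{d_0}^u)\le d$. Hence $\kappa(H_m)\ge\kappa(H')/d$, where $H'$ is the matrix of the form in a Frobenius-orthonormal basis $(W_b)$ of $\mathcal W$:
$$H'=\frac1m\sum_iw(\omega^i)w(\omega^i)^\top,\qquad w(\omega)=\big(W_b(\alpha)\rho_{d_0}(\omega)\big)_b .$$

The matrix $\sum_bW_b(\alpha)^\top W_b(\alpha)$ is positive definite, because varying core $d_0$ can produce any row $W(\alpha)$. Let $a^1(\alpha),\dots,a^r(\alpha)$ be the rows of its square root. Then
$$h'(\omega):=\|w(\omega)\|^2=\sum_{l=1}^r\exp Z_{a^l}(\omega).$$
With $\tilde F=\sum_lF_{a^l}$, this gives
$$\mu(h'>e^t)\ge\tilde F(t)/r,\qquad \mu(h'>re^t)\le\tilde F(t).\tag{14}$$
By Lemma 11, whp
$$\tilde F(t+1)\ge(1-C/\Delta)\,\tilde F(t)\quad\text{whenever }\tilde F(t)\ge1/m .\tag{15}$$
We take $c_0$ small enough that $C/\Delta\le1/4$.

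Let $t_0=\inf\{t:\tilde F(t)<\sqrt d/m\}$. Iterating (15) from $t_0-1$ gives $\tilde F(t_0+c\Delta\log d)\ge d^{1/4}/m$. By (14), whp some sample has $h'>e^{t_0}d^{c\Delta}$. Thus
$$\lambda_{\max}(H')\ge e^{t_0}d^{c\Delta}/m .$$

On the other hand, the expected number of samples with $h'>re^{t_0}$ is at most $\sqrt d$. Whp there are fewer than $d/3$ of them, so some unit vector is orthogonal to all their vectors $w$. It follows that
$$\lambda_{\min}(H')\le\frac1m\sum_i\min\big(h'(\omega^i),re^{t_0}\big).$$
By (15), $\tilde F(t_0-k)\le(4/3)^k\tilde F(t_0)$ for all integers $k\ge0$. Since $4/3<e$, (14) gives
$$\mathbb E_\mu\min(h',re^{t_0})\le r\int_{-\infty}^{t_0}e^t\tilde F(t)\,dt\le Ce^{t_0}\sqrt d/m .$$
By Markov's inequality, whp $\lambda_{\min}(H')\le d\,e^{t_0}/m$. Combining the bounds gives $\kappa(H_m)\ge d^{c\Delta-2}$, which completes the proof of Theorem 3. ∎
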